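# CONVEX MAPPINGS THAT ARE NOWHERE FRÉCHET DIFFERENTIABLE IN ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The difference quotients of a Gateaux differentiable convex mapping into an order complete Banach lattice converge in order in each direction. We ask whether this convergence is, at some point, uniform in the direction. On every infinite dimensional Banach space we construct an order Lipschitz convex mapping into $L^p[0,1]$, $1\le p<\infty$, which is $C^\infty$ in norm and has no such point. We then determine all pairs of an infinite dimensional Banach space $X$ and a nonzero order complete vector lattice $Y$ for which every order Lipschitz convex mapping has one. The space $X$ must be Asplund, $Y$ must have a selection property of Rothberger type, and $Y$ must be of countable type unless $X$ is separable. These conditions are also sufficient. We end with a lower bound in finite dimensions whose order is exact for Euclidean spaces.

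## 1. Introduction

By the work of Asplund [1] and Namioka–Phelps [15], continuous convex functions on a large class of Banach spaces, including all reflexive ones, are Fréchet differentiable on a residual set. For convex mappings into an order complete lattice, whose calculus goes back to Valadier [21], there are two ways of passing to the limit in a difference quotient. One may use the norm of the range, or its order.

For the norm there is a satisfactory theory. After the first results of Kirov [10], Borwein [5] proved that a locally order bounded convex mapping from an Asplund space into a Banach lattice with order continuous norm is generically Fréchet differentiable. He also showed that among countably order complete Banach lattices this condition on the range is necessary. See also [4] and [22].

The subdifferential calculus, however, is built on order limits, and Papageorgiou [16] established two facts about them. A convex mapping majorized near one point satisfies locally an inequality $|f(x)-f(z)|\le \|x-z\|\,e$, with $e$ an element of the lattice ([16, Theorem 3.2]; see also [7]). And wherever it is Gateaux differentiable in norm, its difference quotients converge in order in each direction ([16, Proposition 4.2]). The first statement is uniform in the direction and the second is not. We call the uniform version of the second *$o$-Fréchet differentiability*, and we determine how much of it can be had.

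In §3 we show that no amount of norm smoothness produces it. Every infinite dimensional Banach space carries an order Lipschitz convex mapping into $L^p[0,1]$, $1\le p<\infty$, which is $C^\infty$ and is nowhere $o$-Fréchet differentiable.

The main result is Theorem 5.1. Let $X$ be an infinite dimensional Banach space and $Y\ne\{0\}$ an order complete vector lattice. Every order Lipschitz convex mapping from $X$ to $Y$ has a point of $o$-Fréchet differentiability if and only if $X$ is Asplund, $Y$ has the selection property (R) of §4, and either $X$ is separable or $Y$ is of countable type. Such points are then dense. This answer is quite different from the one for the norm. Among lattices with order continuous norm, exactly the atomic ones have (R), while $\ell^\infty$ and the order completion of $C[0,1]$ have it too. For $X=\ell^2$ and $Y=\ell^\infty(\omega_1)$ the question is independent of ZFC.

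In §6 we measure the same phenomenon in dimension $n$. For order Lipschitz convex mappings into $L^1$, at the best point of the Euclidean unit ball, the worst case cost of passing from the norm to the order is a factor proportional to $n$.

The closest examples known to us are scalar. Borwein and Fabian [6] used weak\* null sequences to separate Gateaux from Fréchet differentiability at a single point, and our constructions start from their device. Matoušek and Matoušková [12] found an equivalent norm on $\ell^2$ which is Fréchet differentiable only on a Gaussian null set, and Matoušková [13] treated separable superreflexive spaces. Translating such a norm by a Gaussian vector gives a nowhere $o$-Fréchet differentiable mapping from those spaces into $L^p$. Theorem 3.1 covers all infinite dimensional spaces and adds $C^\infty$ smoothness. We know of no earlier characterization like Theorem 5.1. The combinatorics of §4 comes from Bartoszyński [3], Pawlikowski [17] and Scheepers [20].

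## 2. Preliminary material

Throughout, $X$ is a real Banach space with closed unit ball $B_X$, and $Y\neq\{0\}$ is an order complete vector lattice. No topology on $Y$ is assumed. A mapping $f\colon X\to Y\cup\{+\infty\}$ is *convex* if it satisfies the usual inequality in the order of $Y$. It is *$o$-Lipschitz with constant $e\ge 0$* on a set if it is finite there and
$$|f(x)-f(z)|\le\|x-z\|\,e$$
for all $x,z$ in that set. When no set is mentioned we mean all of $X$.

Two facts about convex mappings will be used. If $f$ is majorized in a neighborhood of some point, then it is $o$-Lipschitz in a neighborhood of each point of $\operatorname{int}\operatorname{dom}f$. This is [16, Theorem 3.2], whose proof makes no use of a norm on $Y$. Also, at each $x\in\operatorname{int}\operatorname{dom}f$ there is an algebraic subgradient, that is, a linear $A\colon X\to Y$ with $Ah\le f(x+h)-f(x)$ for all $h$ (see [21]).

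**DEFINITION 2.1.** The mapping $f$ is *$o$-Fréchet differentiable* at $x\in\operatorname{int}\operatorname{dom}f$ if there is a linear $A\colon X\to Y$ such that
$$r(\delta)=\sup_{0<\|h\|\le\delta}\frac{|f(x+h)-f(x)-Ah|}{\|h\|}$$
exists in $Y$ for small $\delta>0$, and $\inf_\delta r(\delta)=0$.

For $f$ convex and $o$-Lipschitz near $x$, and for small $h$ and $\delta$, put
$$\Delta f(x,h)=f(x+h)+f(x-h)-2f(x),$$
$$\rho_f(x,\delta)=\sup_{\|h\|=\delta}\frac{\Delta f(x,h)}{\delta},\qquad \rho_f(x)=\inf_{\delta>0}\rho_f(x,\delta).$$
By convexity $\Delta f\ge0$, and $\rho_f(x,\delta)$ is nondecreasing in $\delta$. Adding a convex mapping to $f$ cannot decrease these quantities. The familiar scalar criterion (see [18]) carries over.

**LEMMA 2.1.** *If $f$ is convex and $o$-Lipschitz near $x$, then $f$ is $o$-Fréchet differentiable at $x$ if and only if $\rho_f(x)=0$.*

*Proof.* For any $A$ as in Definition 2.1 we have $\rho_f(x,\delta)\le 2r(\delta)$. Conversely, if $A$ is an algebraic subgradient, then $0\le f(x+h)-f(x)-Ah\le\Delta f(x,h)$. Hence $r(\delta)\le\rho_f(x,\delta)$. □

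For $e>0$, the ideal generated by $e$ can be identified with a lattice $C(K)$, with $e$ corresponding to the constant $1$. Here $K$ is compact, Hausdorff and extremally disconnected (see [19]). Thus the clopen sets form a base, and disjoint open sets have disjoint clopen closures. The supremum of a bounded family in $C(K)$ is its least continuous majorant, and agrees with its supremum in $Y$. In particular, if all members of the family are at most $c$ on a clopen set, then so is the supremum.

Recall that $X$ is *Asplund* if every continuous convex function on an open convex subset of $X$ is Fréchet differentiable on a dense $G_\delta$ subset. We shall need the following classical results.

**(F1)** Closed subspaces of Asplund spaces are Asplund. If $X$ is Asplund, then each nonempty bounded subset of $X^*$ has nonempty relatively weak\* open subsets of arbitrarily small diameter. If $X$ is not Asplund, it has an equivalent norm which is nowhere Fréchet differentiable. See [8], [15], [18].

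**(F2)** (Josefson–Nissenzweig; see [9].) If $\dim X=\infty$, the unit sphere of $X^*$ contains a weak\* null sequence.

**(F3)** If $\dim X=\infty$, then for every $d$ there are norm one functionals $u_1,\dots,u_d$ with
$$\sum_{i\le d}u_i(x)^2\le4\|x\|^2\qquad(x\in X).$$
Indeed, Dvoretzky's theorem (see [14]) gives unit vectors in $X^*$ with $\|\sum a_iu_i\|\le2(\sum a_i^2)^{1/2}$, and the display is the dual inequality.

**(F4)** (Bartoszyński [3].) Let $\operatorname{cov}(\mathcal M)$ be the least number of meager sets that cover the real line. Then $\kappa<\operatorname{cov}(\mathcal M)$ if and only if, for every family of at most $\kappa$ sequences of integers, some sequence agrees infinitely often with each member of the family.

## 3. A smooth mapping which is nowhere $o$-Fréchet differentiable

We first prepare a smooth substitute for the function $\max_{m\le i\le k}(t_i-1/i)^+$. The space $\mathbb R^k$ carries the maximum norm.

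**LEMMA 3.1.** *There are convex, $1$-Lipschitz, $C^\infty$ functions $N_{m,k}\colon\mathbb R^k\to[0,\infty)$, $1\le m\le k$, with the following properties, where $N_{m,m-1}=0$.*

1. *$N_{m,k}(0)=0$ and $N_{m,k}(t)\ge t_k-2/k$.*
2. *The difference $D_{m,k}=N_{m,k}-N_{m,k-1}$ is nonnegative, and vanishes with all its derivatives where $t_k\le1/k$.*
3. *Each derivative of $D_{m,k}$ of positive order is bounded on $\mathbb R^k$.*

*Proof.* By mollifying $(u-2)^+$, choose a convex $C^\infty$ function $\psi$ equal to $0$ for $u\le1$ and to $u-2$ for $u\ge3$. Then $0\le\psi'\le1$ and $\psi(u)\ge(u-2)^+$. Put
$$M_k(a,b)=a+\frac1k\psi\bigl(k(b-a)\bigr),\qquad N_{m,k}(t)=M_k\bigl(N_{m,k-1}(t_1,\dots,t_{k-1}),\,t_k\bigr).$$
The function $M_k$ is convex, and its two partial derivatives are nonnegative with sum $1$. Each of its derivatives of positive order is bounded. Moreover $M_k(0,0)=0$ and $M_k(a,b)\ge\max(a,\,b-2/k)$.

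All assertions except the vanishing in (2) now follow by induction. Since $N_{m,k-1}\ge0$, the function $D_{m,k}=\psi(k(t_k-N_{m,k-1}))/k$ is zero on the half-space $t_k\le 1/k$. So are its derivatives, by continuity. □

**THEOREM 3.1.** *If $X$ is infinite dimensional, then there is a convex mapping $f\colon X\to L^\infty[0,1]$ such that*

1. *$f$ is $o$-Lipschitz with constant $1$;*
2. *for each $1\le p<\infty$, $f$ is of class $C^\infty$ as a mapping into $L^p[0,1]$;*
3. *for every $x\in X$ we have $\rho_f(x)>0$ almost everywhere.*

*In particular $f\colon X\to L^p[0,1]$ is nowhere $o$-Fréchet differentiable.*

*Proof.* Let $c_k\ge1$ bound the norms of the derivatives of orders $1,\dots,k$ of all the $D_{m,k}$, $m\le k$. Then also $D_{m,k}(t)\le c_k\|t\|$. Choose an integer $d_k$ with
$$4k^4/d_k\le(2^kkc_k)^{-k},$$
and take functionals $u_{k,1},\dots,u_{k,d_k}$ as in (F3). Cut $[0,1]$ into $d_k$ equal intervals, and let $T_kx$ be the step function equal to $u_{k,i}(x)$ on the $i$th interval. Then $|T_kx|\le\|x\|$. By (F3), the set $E_k(x)=\{|T_kx|>1/k\}$ satisfies
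$$\operatorname{meas}E_k(x)\le(2^kkc_k)^{-k}\qquad\text{if }\|x\|\le k.\tag{3.1}$$

Define, pointwise on $[0,1]$,
$$g_{m,k}(x)=D_{m,k}(T_1x,\dots,T_kx),\qquad f_m=\sum_{k\ge m}g_{m,k},\qquad f=\sum_{m\ge1}2^{-m}f_m.$$
Thus $f_m(x)$ is the increasing limit of the functions $N_{m,k}(T_1x,\dots,T_kx)$, which lie between $0$ and $\|x\|$. So $f_m$ and $f$ are convex and $o$-Lipschitz with constant $1$. This gives (1).

Each $g_{m,k}$ is a $C^\infty$ mapping into a finite dimensional space of step functions. The values of its derivatives at $x$ vanish off $E_k(x)$. Let $\|x\|\le k$, $p\le k$ and $0\le j\le k$. By (3.1), the $j$th derivative of $g_{m,k}\colon X\to L^p$ at $x$ has norm at most
$$kc_k\bigl(\operatorname{meas}E_k(x)\bigr)^{1/p}\le2^{-k}.$$
Hence the series $f=\sum_k\bigl(\sum_{m\le k}2^{-m}g_{m,k}\bigr)$ and each of its differentiated series converge uniformly on bounded sets, for every finite $p$. This proves (2).

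Now fix $x$. By (3.1) and the Borel–Cantelli lemma, the sets
$$\Omega_m=\{|T_kx|\le1/k\text{ for all }k\ge m\}$$
cover almost all of $[0,1]$. On $\Omega_m$ we have $f_m(x)=0$. For $k\ge m$ we therefore have, on $\Omega_m$,
$$\Delta f_m(x,h)\ge f_m(x+h)\ge T_k(x+h)-2/k\ge T_kh-3/k.$$
The $u_{k,i}$ have norm one, so the lattice supremum of $T_kh$ over $\|h\|=\delta$ is the constant $\delta$. Thus $\rho_{f_m}(x,\delta)\ge1-3/(k\delta)$ almost everywhere on $\Omega_m$. Let $k\to\infty$ and then $\delta\to0$. We obtain $\rho_f(x)\ge2^{-m}$ almost everywhere on $\Omega_m$, which is (3). □

**REMARK.** By [16, Theorem 4.6 and Proposition 4.2], the subdifferential of $f\colon X\to L^p$ is everywhere a singleton, and the difference quotients converge in order in every direction. The $o$-Lipschitz property and a finite net make this convergence uniform on each compact set of directions. So "compact" cannot be replaced by "bounded" at even one point, and no such example exists when $\dim X<\infty$.

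## 4. Partitions; a selection property

In Theorem 3.1 we used the fact that a few intervals taken from each of a sequence of very fine partitions cannot fill $[0,1]$. We now study the lattices in which such a choice is always possible.

**DEFINITION 4.1.** A *partition* of $e>0$ is a set of pairwise disjoint nonzero positive elements of $Y$ with supremum $e$. The lattice $Y$ is *of countable type* if all partitions are countable (finite sets included). It has *property* (R) if, for every $e>0$ and every sequence $P_1,P_2,\dots$ of countable partitions of $e$, there are $p_k\in P_k$ with
$$\sup_kp_k=e.$$

In the representation of §2, a partition of $e$ is a family of pairwise disjoint nonempty clopen sets whose union is dense in $K$. We call this a partition of $K$. Property (R) asks for one set from each partition, chosen so that the union is dense. It is the version for countable families of the Rothberger type property $S_1(\mathcal D,\mathcal D)$ of [20], called "selectively c.c.c." in [2].

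For the rest of this section $Y$ has property (R), and $K$ corresponds to some $e>0$.

**LEMMA 4.1.** *Let $K_0\subset K$ be comeager, and let $\varphi_1,\varphi_2,\dots$ be locally constant mappings on $K_0$ with countable ranges. Then there are $a_k\in\varphi_k(K_0)$ such that, for all $t$ in a comeager subset of $K_0$, $\varphi_k(t)=a_k$ for infinitely many $k$.*

*Proof.* For $a\in\varphi_k(K_0)$ write $\varphi_k^{-1}(a)=K_0\cap O_{k,a}$ with $O_{k,a}$ open. Since $K_0$ is dense, these open sets are disjoint for fixed $k$, and their closures form a countable partition of $K$.

Split the positive integers into infinite sets $J_1,J_2,\dots$ and apply (R) to the partitions indexed by each $J_i$. We obtain $a_k$ such that every set $\bigcup_{k\in J_i}O_{k,a_k}$ is open and dense. The intersection of these sets with $K_0$ is as required. □

Next we let each family depend on the choices made before it. A *word* is a finite sequence of positive integers. Its *weight* $|s|$ is the sum of its letters, so only finitely many words have weight at most $n$. We write $sw$ for concatenation, and $\gamma|n$ for the first $n$ letters of an infinite sequence $\gamma$.

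The following lemma is a form of the game theorems of Pawlikowski [17] and Scheepers [20]. We include a proof, based on the method of [3], because our hypothesis concerns countable partitions only.

**LEMMA 4.2.** *Suppose that a clopen set $C_s\subset K$ is given for each nonempty word $s$, and that $\bigcup_jC_{sj}$ is dense for every word $s$, including the empty one. Then there is an infinite sequence $\gamma$ such that the points belonging to $C_{\gamma|n}$ for infinitely many $n$ form a comeager set.*

*Proof.* The set $K_0=\bigcap_s\bigcup_jC_{sj}$ is comeager. Call a word $w$ *$n$-good for $t$* if, for every word $s$ with $|s|\le n$, there is a nonempty initial segment $w'$ of $w$ with $t\in C_{sw'}$. This is a clopen condition on $t$. For $t\in K_0$ such a word exists: go through the finitely many words $s$, and append one suitable letter for each.

List all words in order of nondecreasing weight, and let $w_n(t)$ be the first one which is $n$-good for $t$. Then $w_n$ is locally constant on $K_0$. An $(n+1)$-good word is $n$-good, so
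$$\ell_n(t)=n+|w_n(t)|$$
increases with $n$.

By Lemma 4.1 there are integers $m_n$ and a comeager set $K_1\subset K_0$ such that, for each $t\in K_1$, we have $\ell_n(t)=m_n$ infinitely often. Choose $1=n_1<n_2<\cdots$ with $n_{i+1}\ge m_n$ for all $n\le n_i$. If $\ell_n(t)=m_n$ and $n_i\le n<n_{i+1}$, then $\ell_{n_i}(t)\le m_n\le n_{i+2}$. Therefore
$$A(t)=\{i:\ |w_{n_i}(t)|\le n_{i+2}-n_i\}$$
is infinite for every $t\in K_1$.

Let $\varphi_k(t)$ be the set of pairs $(i,w_{n_i}(t))$, where $i$ runs through the first $3k$ elements of $A(t)$. These mappings are locally constant on $K_1$. A second application of Lemma 4.1 gives $L_k\in\varphi_k(K_1)$ and a comeager set $K_2\subset K_1$, at each point of which $\varphi_k(t)=L_k$ infinitely often.

Choose successively $(i_k,v_k)\in L_k$ with $|i_k-i_l|\ge2$ for all $l<k$. This is possible because at most $3(k-1)$ indices are excluded. Let $\gamma$ be the concatenation of the nonempty words $v_k$, taken in increasing order of $i_k$.

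The intervals $[n_{i_k},n_{i_k+2})$ are disjoint, and $|v_k|\le n_{i_k+2}-n_{i_k}$. So the part $s$ of $\gamma$ which precedes the block $v_k$ has weight at most $n_{i_k}$. If $\varphi_k(t)=L_k$, then $v_k$ is $n_{i_k}$-good for $t$. Hence $t\in C_{\gamma|n}$ for some $n$ such that $\gamma|n$ ends in this block. For $t\in K_2$ this happens in infinitely many blocks. □

## 5. Existence of points of $o$-Fréchet differentiability

We need three more lemmas. The first provides the local step in the search for a point of differentiability. Its proof combines the usual separable reduction (see [18]) with the compactness of $K$. As before, $C(K)$ is the ideal generated by some $e>0$.

**LEMMA 5.1.** *Let $X$ be Asplund, and suppose that $X$ is separable or $Y$ is of countable type. Let $U$ be an open ball, and let $f\colon U\to C(K)$ be convex and $o$-Lipschitz with constant $1$. For every nonempty open $W\subset U$ and every $\varepsilon>0$, there are open balls $V_j$ with $\overline{V_j}\subset W$ and clopen sets $C_j$, $j\ge1$, such that $\bigcup_jC_j$ is dense and*
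$$\rho_f(x)(t)\le\varepsilon\qquad(x\in V_j,\ t\in C_j).$$

*Proof.* We may take $W$ to be an open ball. Consider triples $(V,\delta,C)$ in which $V$ is an open ball with $\overline V\subset W$, the number $\delta>0$ is rational with $V+\delta B_X\subset U$, and $C$ is clopen and nonempty. Call such a triple *flat* if
$$\Delta f(x,h)(t)\le\varepsilon\delta\qquad(x\in V,\ \|h\|=\delta,\ t\in C).$$
In that case $\rho_f(x)\le\varepsilon$ on $C$ for all $x\in V$.

We claim that every nonempty clopen set $C_0$ contains the third member of a flat triple. Suppose not. Then the following holds.

$(*)$ If $\delta>0$ is rational, $x+2\delta B_X\subset W$, and $C\subset C_0$ is clopen and nonempty, then there are $h$ with $\|h\|=\delta$ and a nonempty clopen $C'\subset C$ on which $\Delta f(x,h)>\varepsilon\delta/2$.

Indeed, otherwise continuity in $t$ gives $\Delta f(x,h)\le\varepsilon\delta/2$ on $C$ for all such $h$. Since $\Delta f(\cdot,h)(t)$ is $4$-Lipschitz, the ball about $x$ of radius $\min(\delta,\varepsilon\delta/8)$ would then form a flat triple with $\delta$ and $C$.

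Consider all pairs $(q,\delta)$, where $q=(q_i)_{i\ge0}$ is a finitely supported rational sequence and $\delta$ is a positive rational. List them, with repetitions, as $(q^n,\delta_n)_{n\ge1}$ in such a way that $q^n_i=0$ for $i\ge n$. Let $h_0$ be the center of $W$. At step $n$ put $x_n=\sum_iq_i^nh_i$. If $x_n+2\delta_nB_X\subset W$, use $(*)$ to choose $h_n$ of norm $\delta_n$ and a nonempty clopen $C_n\subset C_{n-1}$ on which
$$\Delta f(x_n,h_n)>\varepsilon\delta_n/2.$$
Otherwise put $h_n=0$ and $C_n=C_{n-1}$.

By compactness there is $t\in\bigcap_nC_n$. Let $Z$ be the closed span of the $h_n$, and let $g(x)=f(x)(t)$ for $x\in W\cap Z$. For each rational $\delta>0$, the points $x_n$ with $\delta_n=\delta$ are dense in $Z$. So for every $x\in W\cap Z$ and every sufficiently small rational $\delta>0$,
$$\sup\{\Delta g(x,h):h\in Z,\ \|h\|=\delta\}\ge\varepsilon\delta/2.$$
Thus the continuous convex function $g$ is nowhere Fréchet differentiable on the nonempty open convex subset $W\cap Z$ of $Z$. This contradicts (F1) and proves the claim.

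Suppose that $Y$ is of countable type. Take a maximal disjoint family of third members of flat triples. By the claim it is a partition of $K$, so it is countable. We list it, with repetitions if it is finite.

Suppose that $X$ is separable. Flatness passes to smaller balls, so we may restrict $V$ to a countable base. For each of the countably many pairs $(V,\delta)$, take the closure of the union of all $C$ for which $(V,\delta,C)$ is flat. This set is clopen, and the defining inequality holds on it by continuity. The union of these sets is dense by the claim. □

The second lemma turns points of differentiability into selections. Let $F_1,F_2,\dots$ be families of clopen subsets of $K$. We call the sequence $(F_k)$ *recurrent* if, for every $m$, the members of the families $F_k$ with $k\ge m$ have dense union.

**LEMMA 5.2.** *Suppose that every convex $o$-Lipschitz mapping from $X$ to $Y$ is $o$-Fréchet differentiable at some point. Let $(F_k)$ be recurrent, and let $u_{k,C}\in X^*$, $C\in F_k$, be functionals of norm one. Then there is $x\in X$ for which the families*
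$$F_k(x)=\{C\in F_k:\ |u_{k,C}(x)|>1/k\}$$
*again form a recurrent sequence.*

*Proof.* Define, with suprema taken in $C(K)$,
$$f_m(x)=\sup_{k\ge m,\ C\in F_k}\bigl(|u_{k,C}(x)|-1/k\bigr)^+1_C,\qquad f=\sum_{m\ge1}2^{-m}f_m.$$
Since $0\le f_m(x)\le\|x\|$, the series converges uniformly on $K$ for each $x$. The mapping $f$ is convex and $o$-Lipschitz, so by Lemma 2.1 there is $x$ with $\rho_f(x)=0$.

Suppose that $(F_k(x))$ is not recurrent. Then for some $m$ there is a nonempty clopen set $D$ which misses all members of $F_k(x)$, $k\ge m$. Every term in the definition of $f_m(x)$ vanishes on $D$, so $f_m(x)=0$ on $D$. For $k\ge m$, $C\in F_k$ and $t\in C\cap D$ it follows that
$$\Delta f_m(x,h)(t)\ge|u_{k,C}(x+h)|+|u_{k,C}(x-h)|-2/k\ge2|u_{k,C}(h)|-2/k.$$
Hence $\rho_{f_m}(x,\delta)(t)\ge2-2/(k\delta)$, which is at least $1$ when $k\ge2/\delta$.

Because $(F_k)$ is recurrent, the points $t$ obtained from indices $k\ge\max(m,2/\delta)$ are dense in $D$. So $\rho_{f_m}(x,\delta)\ge1_D$ for every $\delta$. This gives $\rho_f(x)\ge2^{-m}1_D$, a contradiction. □

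The third lemma replaces (F2) for uncountable partitions.

**LEMMA 5.3.** *Let $X$ be a nonseparable Asplund space and let $\eta>0$. There is a family $(u_\alpha)_{\alpha<\omega_1}$ of norm one functionals such that, for every $x\in X$, the set $\{\alpha:|u_\alpha(x)|>\eta\|x\|\}$ is countable.*

*Proof.* Since $X^*$ is nonseparable, Riesz's lemma gives $v_\alpha\in B_{X^*}$, $\alpha<\omega_1$, with mutual distances at least $1/2$. Let $L$ consist of the points of $B_{X^*}$ all of whose weak\* neighborhoods contain uncountably many $v_\alpha$. By compactness, every weak\* closed set containing uncountably many $v_\alpha$ meets $L$.

By (F1) there is a weak\* open set $W$ such that $L\cap W$ is nonempty and has diameter less than $\eta/4$. Take $v\in L\cap W$ and a weak\* closed neighborhood $W'\subset W$ of $v$. Uncountably many $v_\alpha$ lie in $W'$, and all but at most one of them satisfy $\|v_\alpha-v\|\ge1/4$. Keep only these indices, and put $u_\alpha=(v_\alpha-v)/\|v_\alpha-v\|$.

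If the conclusion failed for some $x$ of norm one, the weak\* closed set
$$\{v'\in W':|(v'-v)(x)|\ge\eta/4\}$$
would contain uncountably many $v_\alpha$. It would then meet $L$, contrary to the choice of $W$. □

We can now prove the main result.

**THEOREM 5.1.** *Let $X$ be an infinite dimensional Banach space and $Y\neq\{0\}$ an order complete vector lattice. The following are equivalent.*

1. *Every convex $o$-Lipschitz mapping $f\colon X\to Y$ is $o$-Fréchet differentiable at some point.*
2. *If $f\colon X\to Y\cup\{+\infty\}$ is convex and majorized in a neighborhood of some point, then its points of $o$-Fréchet differentiability form a nonmeager subset of every nonempty open subset of $\operatorname{int}\operatorname{dom}f$.*
3. *$X$ is Asplund, $Y$ has property* (R), *and either $X$ is separable or $Y$ is of countable type.*

*Proof.* (2) → (1) is clear.

(3) → (2). Let $O\subset\operatorname{int}\operatorname{dom}f$ be open and nonempty, and let $G_1,G_2,\dots$ be dense open subsets of $X$. We must find $x\in O\cap\bigcap_nG_n$ with $\rho_f(x)=0$.

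Take an open ball $U\subset O$ on which $f$ is $o$-Lipschitz with some constant $e>0$. After subtracting the value of $f$ at the center, we may assume that $f$ maps $U$ into the ideal $C(K)$ generated by $e$.

Put $V_\varnothing=U$. Suppose that the ball $V_s$ has been defined for a word $s$ with $n-1$ letters. Apply Lemma 5.1, with $\varepsilon=1/n$, to a nonempty open subset of $V_s\cap G_n$ of diameter at most $1/n$. Call the resulting balls and clopen sets $V_{sj}$ and $C_{sj}$.

Let $\gamma$ be given by Lemma 4.2. Since $X$ is complete, the balls $V_{\gamma|n}$ have a common point $x$, and $x\in O\cap\bigcap_nG_n$. We have $\rho_f(x)\le1/n$ on $C_{\gamma|n}$ for every $n$. So the nonnegative continuous function $\rho_f(x)$ vanishes on a comeager subset of $K$, and hence everywhere.

(1) → (3). If $X$ were not Asplund, we could take a nowhere Fréchet differentiable equivalent norm $N$. For $e>0$, the mapping $x\mapsto N(x)e$ would violate (1). So $X$ is Asplund.

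To prove (R), fix $e>0$ and countable partitions $P_1,P_2,\dots$ of the corresponding space $K$. Split the positive integers into blocks $I_k$ with $k^3$ elements. Let $Q_k$ be the common refinement of the partitions $P_j$, $j\in I_k$. It is again a countable partition, so $(Q_k)$ is recurrent.

We apply Lemma 5.2 twice. First, attach to the members of each $Q_k$ distinct terms of the sequence in (F2). We obtain $x$ such that the families $F_k=Q_k(x)$ form a recurrent sequence. Each $F_k$ is finite, because the functionals tend to zero at $x$.

Second, attach to the members of the finite family $F_k$ functionals as in (F3). We obtain $z$ such that $(F_k(z))$ is recurrent and
$$\#F_k(z)\le4k^2\|z\|^2\le k^3\qquad\text{for }k\ge4\|z\|^2.$$
For these $k$, assign to the sets $C\in F_k(z)$ distinct indices $j\in I_k$, and select from $P_j$ the member which contains $C$. From the remaining partitions select arbitrarily. The selected sets have dense union, which proves (R).

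Finally, suppose that $X$ is nonseparable and that some $e>0$ has an uncountable partition. By merging members if necessary, we get a partition $\{C_\alpha:\alpha<\omega_1\}$ of $K$. Let every $F_k$ be this partition, and attach to it the functionals of Lemma 5.3 with $\eta=1/k^2$. For any $x$, the family $F_k(x)$ is countable as soon as $k\ge\|x\|$. Countably many of the $C_\alpha$ never have dense union, so $(F_k(x))$ is not recurrent. This contradicts Lemma 5.2. □

We now examine some concrete ranges. Suppose that, for each $e>0$, the space $K$ has a sequence of nonempty open sets $O_k$ such that every nonempty open set contains one of them. Then $Y$ is of countable type. It also has (R), since we may select from $P_k$ a member which meets $O_k$. This applies to $c_0$, to $\ell^p$ for $1\le p\le\infty$, and to the order completion of $C[0,1]$, which has no atoms. For these ranges, (2) holds on every infinite dimensional Asplund space.

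For the ranges in Borwein's theorem the situation is as follows. A lattice is *atomic* if it is the band generated by its atoms.

**COROLLARY 1.** *Let $X$ be infinite dimensional and let $Y\ne\{0\}$ be a Banach lattice with order continuous norm. The conditions of Theorem 5.1 hold if and only if $X$ is Asplund and $Y$ is atomic.*

*Proof.* Such a lattice is order complete and of countable type. If it is atomic, every $e>0$ has a countable partition into atoms, and the preceding observation applies.

Otherwise take $e>0$ disjoint from all atoms. The band generated by $e$ has a strictly positive continuous functional $\mu$ with $\mu(e)=1$ (see [11, §1.b]). By order continuity, $\mu$ is a nonatomic countably additive probability on the components of $e$. Let $P_k$ be a finite partition into components of measure at most $2^{-k-1}$. Any selection satisfies $\mu(\sup_kp_k)\le1/2$, so (R) fails. □

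**COROLLARY 2.** *Let $X$ be an infinite dimensional Asplund space. Put $\kappa=\operatorname{cov}(\mathcal M)$ if $X$ is separable, and $\kappa=\aleph_1$ otherwise. For a nonempty set $\Gamma$, the conditions of Theorem 5.1 hold with $Y=\ell^\infty(\Gamma)$ if and only if $|\Gamma|<\kappa$. Moreover, $\kappa$ is the least size of a family of continuous convex real functions on $X$ with no common point of Fréchet differentiability.*

*Proof.* A sequence of numbered countable partitions of a subset of $\Gamma$ assigns a sequence of integers to each point of that subset. So (F4) gives (R) when $|\Gamma|<\operatorname{cov}(\mathcal M)$.

Conversely, assume (R) and apply Lemma 4.1 with $K=\beta\Gamma$ and $K_0=\Gamma$. A comeager set contains every isolated point. Hence, for each family of integer sequences indexed by $\Gamma$, some sequence agrees infinitely often with every member. By (F4), $|\Gamma|<\operatorname{cov}(\mathcal M)$. Also, $\ell^\infty(\Gamma)$ is of countable type exactly when $\Gamma$ is countable. The first assertion follows.

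In $\ell^\infty(\Gamma)$ the element $\rho_f(x)$ is computed coordinatewise. So for $|\Gamma|=\kappa$, the coordinates of a mapping which violates (1) have no common point of Fréchet differentiability. Smaller families do have one, since fewer than $\kappa$ meager sets cannot cover $X$. □

**REMARK.** For $X=\ell^2$ and $Y=\ell^\infty(\omega_1)$, statement (1) is therefore false under the continuum hypothesis. It is true under Martin's axiom together with the negation of that hypothesis.

Also, ZFC does not allow us to replace "nonmeager" by "residual" in (2). In the Cohen model there is a nonmeager set $\Gamma\subset[0,1]$ with $|\Gamma|<\operatorname{cov}(\mathcal M)$. For a nonzero continuous functional $u$ on $\ell^2$, the mapping $x\mapsto(|u(x)-a|)_{a\in\Gamma}$ is not $o$-Fréchet differentiable at any point of the nonmeager set $u^{-1}(\Gamma)$.

## 6. A lower bound in finite dimensions

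When $\dim X<\infty$, norm differentiability of a convex $o$-Lipschitz mapping into $L^1$ implies $o$-Fréchet differentiability, by the Remark in §3. We finish by showing how the dimension enters this implication. Let $\mathcal C(X)$ denote the set of convex mappings $X\to L^1[0,1]$ which are $o$-Lipschitz with constant $1$.

**THEOREM 6.1.** *Let $\dim X=n\ge2$.*

1. *There is $f\in\mathcal C(X)$ such that, for all $x\in B_X$ and all $\delta>0$,*
$$\|\rho_f(x,\delta)\|_1\ge\frac14\tanh\frac{(n-1)\delta}{24}.$$
2. *If $X$ is Euclidean, then for every $f\in\mathcal C(X)$ there is $x\in B_X$ such that, for all $\delta>0$,*
$$\sup_{\|h\|=\delta}\frac{\|\Delta f(x,h)\|_1}{\delta}\le\delta\qquad\text{and}\qquad\|\rho_f(x,\delta)\|_1\le\frac\pi2\,n\delta.$$

*Proof.* (1) Let $V$ be a maximal subset of $B_{X^*}$ with mutual distances at least $1/2$. Comparison of volumes gives $\#V\ge2^n$. Let $\xi_v$, $v\in V$, be independent random variables on $[0,1]$ such that $e^{-\xi_v}$ is standard exponential. We use the classical Gumbel identity
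$$\mathbb P(a_v+\xi_v>a_w+\xi_w\text{ for all }w\ne v)=\frac{e^{a_v}}{\sum_we^{a_w}},\tag{6.1}$$
which is the formula for the location of the minimum of independent exponential variables.

Put $\tau=3/(n-1)$ and
$$f(x)=\max_{v\in V}\bigl(v(x)+\tau\xi_v\bigr)-\max_{v\in V}\tau\xi_v.$$
Then $f\in\mathcal C(X)$. Fix $x\in B_X$. Since $2/3<\log2$,
$$p_v:=\frac{e^{v(x)/\tau}}{\sum_we^{w(x)/\tau}}\le e^{2/\tau}2^{-n}\le\frac12.$$
Let $s>0$. By (6.1), the probability that $v(x)+\tau\xi_v$ exceeds all the other terms by more than $\tau s$ is
$$\frac{p_v}{p_v+e^s(1-p_v)}\le\frac{2p_v}{1+e^s}.$$
Summing over $v$, we see that the two largest terms differ by at most $\tau s$ with probability at least $\tanh(s/2)$.

Take $s=\delta/(4\tau)$. On the part of this event where $v$ gives the largest term and $w$ the second largest,
$$\Delta f(x,h)\ge(w-v)(h)-\delta/4.$$
There are finitely many such pairs, and $\|w-v\|\ge1/2$. Hence $\rho_f(x,\delta)\ge1/4$ on a set of measure at least $\tanh(\delta/(8\tau))$. This is (1).

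(2) The function $F(x)=\int_0^1f(x)$ is convex and $1$-Lipschitz. Let $x$ maximize $F-\frac12\|\cdot\|^2$. Then
$$F(x+h)\le F(x)+\langle x,h\rangle+\tfrac12\|h\|^2\qquad(h\in X).$$
By convexity $F$ has gradient $x$ at $x$, so $\|x\|\le1$. Adding the inequalities for $h$ and $-h$ gives
$$\|\Delta f(x,h)\|_1=\Delta F(x,h)\le\|h\|^2,\tag{6.2}$$
which is the first estimate.

Let $G$ be a standard Gaussian vector in $X$, and put $\sigma=\delta\sqrt{\pi/2}$. If $\|h\|=\delta$, the random vector $\sigma\operatorname{sign}(\langle G,h\rangle)\,G$ has mean $h$. The mapping $\Delta f(x,\cdot)$ is continuous, even and convex. Jensen's inequality, tested against positive functionals on $L^1$, therefore gives
$$\Delta f(x,h)\le\mathbb E\,\Delta f(x,\sigma G).$$
The right side does not depend on $h$, so it majorizes $\delta\rho_f(x,\delta)$. By (6.2) its norm is at most $n\sigma^2=\frac\pi2n\delta^2$. □

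Thus for Euclidean $X$, where also $\rho_f\le2$,
$$\sup_{f\in\mathcal C(X)}\ \inf_{x\in B_X}\|\rho_f(x,\delta)\|_1\asymp\min(1,n\delta)$$
with absolute constants. The corresponding quantity with the supremum over directions taken outside the norm is at most $\delta$.
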